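# When Is Impulse Control Optimal? A Cubic Criterion for Multidimensional Diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The theory of impulse control normally postulates a fixed cost per intervention. We remove this postulate and determine all transaction costs for which optimal controls are always of impulse type. The costs are lower semicontinuous, subadditive, and coercive. The diffusion is uniformly elliptic in any dimension, the data are Lipschitz, and the discount rate dominates the Lipschitz constants of the coefficients. The necessary and sufficient condition is that the quantity discount on small transactions exceed cubic order. When it holds, all optimal controls are impulse controls, with jump sizes locally bounded below. When it fails, there is a running cost for which, from a half-space of initial states, reflection is optimal and no impulse control is. For bounded data or constant coefficients, we also show that a fixed cost $K$ changes the value by $O(K^{2/3})$, and that this exponent is sharp.

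**Key words.** stochastic impulse control, singular control, quantity discount, smooth fit, reflection coupling

**AMS subject classifications.** 49N25, 49N60, 93E20

## 1. Introduction.

Let $X$ be a diffusion in $\mathbb R^n$ that a controller can displace at will:

$$dX(t)=\mu(X(t))\,dt+\sigma(X(t))\,dW(t)+dZ(t),\qquad X(0-)=x. \tag{1.1}$$

The state generates a running cost $f$, a displacement $\xi$ costs $B(\xi)$, and costs are discounted at rate $r$. The control $Z$ is of impulse type if it consists of jumps $\xi_i$ at times $\tau_i\to\infty$. Its total cost is then

$$\mathbb E\Big(\int_0^\infty e^{-rt}f(X(t))\,dt+\sum_i e^{-r\tau_i}B(\xi_i)\Big). \tag{1.2}$$

We ask for which $B$ it is optimal to act in this way.

Two cases are classical. A fixed cost forces impulses [2, 5, 10], whereas a proportional cost leads to singular control, which acts by reflection [11]. For multidimensional diffusions with a fixed cost, Guo and Wu [9] proved the smooth fit principle, and Davis, Guo, and Wu [6] extended it to jump diffusions. The fixed cost is central to these proofs, because it places the landing point of an optimal jump well inside the continuation region.

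Many costs lie between the two cases: they have no fixed part, but the unit price falls with the size of the transaction. In a portfolio model with one risky asset, Ma, Song, Xu, and Zhang [16] showed that costs behaving like $|\xi|^\alpha$, $0<\alpha<1$, lead to piecewise constant optimal strategies. There the unit price of a small trade is infinite. For one-dimensional Brownian inventories with convex holding cost and the average cost criterion, concave and more general ordering costs are treated in [20, 12]. In [12] an explicit minimization decides between an $(s,S)$ policy and reflection. We know of no general answer when the unit price is finite and the problem cannot be solved explicitly.

**Our work.** We keep the hypotheses of [9] on the dynamics and the running cost: Lipschitz data, uniform ellipticity, and a large discount rate. We allow every lower semicontinuous, subadditive, coercive $B$. Let $P$ be the convex set whose support function is the cost of infinitesimal transactions. We prove (Theorem 4.1) that optimal controls are of impulse type for all such data if and only if

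$$\liminf_{\xi\to0}\frac{B(\xi)-p\cdot\xi}{|\xi|^3}=-\infty\qquad\text{for every }p\in\partial P. \tag{C}$$

For a fixed cost, or for $|\xi|^\alpha$, we have $P=\mathbb R^n$ and (C) is vacuous. The cost $\log(1+|\xi|)$ satisfies (C), although its unit price is bounded. The cost $\operatorname{arcsinh}|\xi|$ does not, although it is strictly concave in $|\xi|$. The criterion depends on the noise: without noise, $\log(1+|\xi|)$ can lead to continuous control (Remark 2).

The main step is the inequality

$$-Du(x)\cdot\xi\le B(\xi)+M|\xi|^3$$

for the value function $u$, with $M$ locally bounded in $x$ (Theorem 3.1). A central difference would give this if $u$ had bounded third derivatives, but $u$ is typically not even $C^2$.

For bounded data or constant coefficients, $M$ is global. This gives a cube-root lower bound on optimal jumps and the sharp rate $K^{2/3}$ as a fixed cost $K$ vanishes (Theorem 4.4). Finally, for Brownian motion with a radial concave cost, we compute the exact Lipschitz constant of $f$ beyond which impulse controls can cease to be optimal (Theorem 5.1).

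## 2. Formulation and assumptions.

### 2.1. Model formulation.

A *cost* is a lower semicontinuous function $B:\mathbb R^n\to[0,\infty]$ such that

$$B(0)=0,\qquad B(\xi+\zeta)\le B(\xi)+B(\zeta),\qquad B(\xi)\to\infty\ \text{ as }|\xi|\to\infty .$$

The value $+\infty$ marks a forbidden displacement, so one-sided controls are included. Set

$$c(\xi)=\sup_{t>0}\frac{B(t\xi)}t,\qquad P=\{p\in\mathbb R^n:\ p\cdot\xi\le c(\xi)\ \ \forall\xi\}.$$

Let $W$ be a $d$-dimensional Brownian motion with its augmented natural filtration. A *control* is an adapted càdlàg process $Z$ of locally finite variation with $Z(0-)=0$. Its continuous part is denoted by $Z^c$. Its cumulative transaction cost is

$$\Gamma(t)=\int_0^tc(dZ^c)+\sum_{0\le s\le t}B(\Delta Z(s)),\qquad c(dZ^c):=c\Big(\frac{dZ^c}{d|Z^c|}\Big)\,d|Z^c| .$$

With $X$ given by (1.1), define

$$J_x[Z]=\mathbb E\Big(\int_0^\infty e^{-rt}f(X(t))\,dt+\int_{[0,\infty)}e^{-rt}\,d\Gamma(t)\Big),\qquad u(x)=\inf_ZJ_x[Z].$$

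An *impulse control* is a control with $Z^c=0$ and finitely many jumps in each bounded time interval. For these, $J_x$ equals (1.2).

### 2.2. Assumptions and notations.

Unless stated otherwise, the following are in force.

**(A1)** $\mu:\mathbb R^n\to\mathbb R^n$ and $\sigma:\mathbb R^n\to\mathbb R^{n\times d}$ are Lipschitz with constants $C_\mu,C_\sigma$ (Euclidean norms), and $A=\frac12\sigma\sigma^{\mathsf T}\ge\lambda I$ for some $\lambda>0$.

**(A2)** $f\ge0$ is Lipschitz with constant $C_f$.

**(A3)** $r>2C_\mu+C_\sigma^2$.

For estimates that are uniform in space we will add the following hypothesis.

**(U)** Either $\mu,\sigma,f$ are bounded, or $\mu,\sigma$ are constant.

Write $\mathcal Lv=-\operatorname{tr}[AD^2v]-\mu\cdot Dv+rv$. The optimal jumps, the action region, and the continuation region are

$$\Xi(x)=\{\xi\ne0:\ u(x)=u(x+\xi)+B(\xi)\},\qquad \mathcal A=\{x:\Xi(x)\neq\emptyset\},\qquad\mathcal C=\mathbb R^n\setminus\mathcal A .$$

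For $K>0$ and $j\ge1$, the functions

$$B^K=B+K\mathbf 1_{\{\xi\ne0\}},\qquad B_j(\xi)=\min_\zeta\,\{B(\zeta)+j|\xi-\zeta|\}$$

are again costs, and $B_j\le B$ is $j$-Lipschitz. The value function for $B^K$ is denoted by $u^K$.

### 2.3. Preliminary results.

The next four lemmas use standard arguments and are proved in Appendix A.

**Lemma 2.1.** *There is $b_0>0$ with $B(\xi)\ge b_0\min\{|\xi|,1\}$. If $t_k\downarrow0$ and $e_k\to e$, then $\liminf_k B(t_ke_k)/t_k\ge c(e)$. The function $c$ is the support function of $P$.*

**Lemma 2.2** (stability). *There is $L$, depending only on $r,C_\mu,C_\sigma,C_f$, such that the following hold.*

1. *$u$ is finite and $L$-Lipschitz, and $u(x)\le u(x+\xi)+B(\xi)$ for all $x,\xi$.*
2. *Changing $\mu,\sigma,f$ uniformly by at most $h$, with the same Lipschitz constants, changes $u$ by at most $Lh$.*
3. *$u$ is also the infimum over impulse controls, and $u^K\downarrow u$ locally uniformly as $K\downarrow0$.*

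**Lemma 2.3** (verification). *Let $v\in C^{1,1}_{\rm loc}$ be Lipschitz, with $v(x)\le v(x+\xi)+B(\xi)$ for all $x,\xi$. Suppose $\mathcal Lv\le f-\chi$ a.e., where $\chi\ge0$ is continuous. If $v$ is bounded or $v=u$, then every control satisfies*

$$J_x[Z]\ge v(x)+\mathbb E\Big(\int_0^\infty e^{-rt}\chi(X)\,dt+\int_0^\infty e^{-rt}\big[c(dZ^c)+Dv(X)\cdot dZ^c\big]+\sum_{t\ge0}e^{-rt}\big[B(\Delta Z)+\Delta v(X)\big]\Big).$$

*All the integrands and summands are nonnegative. Ellipticity is not needed here.*

**Lemma 2.4** (synthesis). *Let $w\ge0$ be continuous. Let $G\subset\mathbb R^n\times\mathbb R^n$ be closed, with $\xi\ne0$ and $w(x)\ge w(x+\xi)+B(\xi)$ for all $(x,\xi)\in G$. Then the projection $G_0$ of $G$ on the first factor is closed. If $w$ is a $C^2$ solution of $\mathcal Lw=f$ outside $G_0$, then for each $x$ some impulse control satisfies $J_x[Z]\le w(x)$.*

Call a problem *regular* if $\mu,\sigma,f$ are smooth and its cost is obtained by adding $K\mathbf 1_{\{\xi\neq0\}}$, $K>0$, to another cost. The following is essentially the theorem of Guo and Wu. It is derived from [9] in Appendix B.

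**Proposition 2.5.** *For a regular problem, $u\in C^{1,1}_{\rm loc}$ and $\mathcal Lu\le f$ in the viscosity sense. The set $\mathcal C$ is open, and $u$ is a smooth solution of $\mathcal Lu=f$ there. If $\xi\in\Xi(x)$ and $y=x+\xi$, then $y\in\mathcal C$ and*

$$Du(x)=Du(y),\qquad u(x+h)-u(x)\le u(y+h)-u(y)\quad\forall h. \tag{2.1}$$

Given any problem, let $u_j$ be the value function of the regular problem with cost $B^{1/j}$ and with $\mu,\sigma,f$ mollified at scale $1/j$. For large $j$, (A1)–(A3) hold with $\lambda/2$ in place of $\lambda$. By Lemma 2.2,

$$u_j\to u\quad\text{locally uniformly.} \tag{2.2}$$

## 3. Cubic estimate for value function.

Fix a 1-Lipschitz cost $\underline B\le B$, for example $B_1$. Fix also a point $x_*$ and a number

$$m_*\ge u(x_*)+f(x_*)+|\mu(x_*)|+|\sigma(x_*)|.$$

A constant is *structural* if it depends only on $n,\lambda,r,C_\mu,C_\sigma,C_f,\underline B$, and $m_*$. Since $u(x)\le J_x[0]$, structural constants can be chosen uniformly over all costs $B\ge\underline B$ and all $x_*$ in a bounded set. If $\mu,\sigma,f$ are bounded, they are uniform over all $x_*$.

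**Theorem 3.1** (cubic estimate). *For every cost, $u\in C^{1,1}_{\rm loc}$ and $\mathcal Lu\le f$ a.e. The convergence (2.2) holds in $C^1_{\rm loc}$. There is a structural constant $M$ such that*

$$-Du(x_*)\cdot\zeta\le B(\zeta)+M|\zeta|^3\qquad\forall\zeta\in\mathbb R^n. \tag{3.1}$$

*Under* (U), *one $M$ serves for all $x_*$ and all costs $B\ge\underline B$.*

The proof rests on three lemmas about regular problems. In the first two, $C$ and $O(\cdot)$ refer to structural constants.

### 3.1. A cutoff and a reflection.

Put $g=ru-\mu\cdot Du-f$. For a regular problem, $\operatorname{tr}[AD^2u]=g$ in $\mathcal C$. Moreover, for any point $z_0$ and any $C^2$ function $\varphi$,

$$u(z_0+\cdot)-\varphi\ \text{ has a local maximum at }0\quad\Longrightarrow\quad g(z_0)\le\operatorname{tr}[A(z_0)D^2\varphi(0)]. \tag{3.2}$$

We will use (2.1) to move maximum points into $\mathcal C$. An ordinary cutoff would prevent this, so we build one from $u$ itself.

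Let $\rho$ be the mollification of $\underline B$ at scale 1. Then $\rho\ge0$, $|\rho-\underline B|\le1$, and $D\rho$, $D^2\rho$ are bounded. By subadditivity, $\rho(x+\xi)-\rho(x)\le B(\xi)$. Therefore

$$x\mapsto u(x)+\rho(x-x_*)\ \text{ does not increase under an optimal jump.} \tag{3.3}$$

For $0<\varepsilon\le(m_*+2)^{-1}$ set

$$\eta(x)=\varepsilon\big(u(x_*)+2-u(x)-\rho(x-x_*)\big)^+ .$$

Then $\eta(x_*)\ge\varepsilon$ and $\eta\le(m_*+2)\varepsilon\le1$, and $\eta$ does not decrease under an optimal jump. All points within distance 2 of $\{\eta>0\}$ lie in a ball $U$ about $x_*$ of structural radius. In $\mathcal C\cap\{\eta>0\}$ the function $\eta$ is smooth, and

$$|D\eta|+|\operatorname{tr}[AD^2\eta]|\le C\varepsilon. \tag{3.4}$$

Next, for a symmetric matrix $a\ge\lambda I$ and a unit vector $e$, define

$$\kappa=(e\cdot a^{-1}e)^{-1}\ge\lambda,\qquad\nu=2\kappa a^{-1}e,\qquad R=I-e\nu^{\mathsf T}.$$

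Direct multiplication gives

$$RaR^{\mathsf T}=a,\quad\nu\cdot a\nu=4\kappa,\quad(I-R)aR^{\mathsf T}=-2\kappa ee^{\mathsf T},\quad(I-R)a(I-R)^{\mathsf T}=4\kappa ee^{\mathsf T}. \tag{3.5}$$

### 3.2. Estimates for regular problems.

We first need a Hessian bound that does not deteriorate as the fixed cost vanishes.

**Lemma 3.2.** *For a regular problem, $Du$ is $H$-Lipschitz in $U$, with $H$ structural.*

*Proof.* For $\eta(x)>0$ and $|z-x|\le\eta(x)$, consider

$$\Phi(x,z)=u(z)-u(x)-Du(x)\cdot(z-x),\qquad\Psi(t,\eta)=\frac{t^2}\eta-\frac{t^3}{3\eta^2}.$$

For $0<t\le\eta\le1$ we have $\frac23t^2/\eta\le\Psi\le t^2/\eta$, $\Psi_\eta\le0$, and

$$\Psi_{tt}-\frac{\Psi_t}t=-\frac t{\eta^2},\qquad|\Psi_{tt}|,\ \frac{|\Psi_t|}t\le\frac2\eta,\qquad|\Psi_\eta|,\ |\Psi_{t\eta}|,\ |\Psi_{\eta\eta}|\le\frac{2t}{\eta^2}. \tag{3.6}$$

Let $2N$ be the supremum of $\Phi(x,z)/\Psi(|z-x|,\eta(x))$ over $0<|z-x|\le\eta(x)$. It is finite by Proposition 2.5. We claim that $N\le3L+1$ if $\varepsilon$ is a small structural constant. Suppose that $N>3L+1$.

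*Step 1: the maximum point.* The function $\Phi-N\Psi$ has a positive supremum. Since $\Phi\le2L|z-x|$, the supremum is attained at a pair $(x_0,z_0)$ with $0<|z_0-x_0|<\eta(x_0)$.

If $x_0\in\mathcal A$, translate both points by some $\xi\in\Xi(x_0)$. By (2.1) and (3.3), $\Phi$ does not decrease and $\Psi$ does not increase. So we may assume that $x_0\in\mathcal C$.

Write $z_0-x_0=te$ with $t>0$ and $|e|=1$, and put

$$\eta_0=\eta(x_0),\quad Y=D^2u(x_0),\quad a=A(x_0),\quad a'=A(z_0),\quad\mathcal E=\varepsilon Nt/\eta_0^2 .$$

The definition of $N$ gives $Y\le(4N/\eta_0)I$. Since $\operatorname{tr}[aY]=g(x_0)$ is bounded, it follows that $|Y|\le CN/\eta_0$. As $\eta_0\le C\varepsilon$, we obtain

$$t+t|Y|+Nt/\eta_0\le C\mathcal E. \tag{3.7}$$

The first-order conditions in $z$ and in $x$ are

$$Du(z_0)-Du(x_0)=N\Psi_te,\qquad tYe=N\Psi_te-N\Psi_\eta D\eta .$$

Together with (3.4), (3.6), and (3.7), they give

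$$g(z_0)=g(x_0)+O(\mathcal E),\qquad e\cdot Ye=N\Psi_t/t+O(\mathcal E). \tag{3.8}$$

*Step 2: the second-order condition.* Let $T=Ra^{1/2}(a')^{-1/2}$ and $S=I-T$. Then $T=R+O(t)$, and (3.5) gives

$$Ta'T^{\mathsf T}=a,\qquad Sa'T^{\mathsf T}=-2\kappa ee^{\mathsf T}+O(t),\qquad Sa'S^{\mathsf T}=4\kappa ee^{\mathsf T}+O(t).$$

Take $z=z_0+h$ and $x=x_0+Th$. Then (3.2) applies to $\varphi=\varphi_1+N\varphi_2$, where

$$\varphi_1(h)=u(x_0+Th)+Du(x_0+Th)\cdot(te+Sh),\qquad\varphi_2(h)=\Psi\big(|te+Sh|,\eta(x_0+Th)\big).$$

Differentiating the equation at $x_0\in\mathcal C$ gives $\operatorname{tr}[aD^2\partial_eu(x_0)]=O(1+|Y|)$. Hence

$$\begin{aligned}\operatorname{tr}[a'D^2\varphi_1(0)]&=\operatorname{tr}[aY]+t\operatorname{tr}[aD^2\partial_eu(x_0)]+2\operatorname{tr}[YSa'T^{\mathsf T}]\\&=g(x_0)-4\kappa N\Psi_t/t+O(\mathcal E).\end{aligned}$$

By the chain rule,

$$\begin{aligned}\operatorname{tr}[a'D^2\varphi_2(0)]={}&\operatorname{tr}\Big[Sa'S^{\mathsf T}\Big(\Psi_{tt}ee^{\mathsf T}+\frac{\Psi_t}t(I-ee^{\mathsf T})\Big)\Big]+2\Psi_{t\eta}\,e\cdot Sa'T^{\mathsf T}D\eta\\&+\Psi_{\eta\eta}\,D\eta\cdot aD\eta+\Psi_\eta\operatorname{tr}[aD^2\eta]\\={}&4\kappa\Psi_{tt}+O(\mathcal E/N).\end{aligned}$$

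Now (3.2), (3.6), and (3.8) yield

$$0\le4\kappa N\Big(\Psi_{tt}-\frac{\Psi_t}t\Big)+C\mathcal E\le(C\varepsilon-4\lambda)\frac{Nt}{\eta_0^2}.$$

Here $C$ does not depend on $\varepsilon$. For small $\varepsilon$ this is a contradiction, which proves the claim. We fix such an $\varepsilon$ from now on.

*Step 3: conclusion.* If $u$ is twice differentiable at $x_*$, the claim gives $D^2u(x_*)\le4(3L+1)\varepsilon^{-1}I$. Also $\operatorname{tr}[AD^2u](x_*)\ge g(x_*)$. So $|D^2u(x_*)|$ has a structural bound. Apply this with $x_*$ replaced by almost every point of $U$, which enlarges $m_*$ only by a structural amount. ∎

**Lemma 3.3.** *For a regular problem, (3.1) holds with a structural $M$.*

*Proof.* We may assume that $B(\zeta)<\infty$. Taking $M\ge L$, we may also assume that $0<t:=|\zeta|\le1$. Put $e=-\zeta/t$ and

$$F(x,s)=u(x+se)-u(x)-\frac st B(\zeta),\qquad0\le s\le t .$$

Then $F(x,0)=0$ and $F(x,t)\le0$. By Lemma 3.2, $F(x,s)\le Hs(t-s)$ whenever $\eta(x)>0$. We improve this by a factor of order $t$: for a large structural $\Lambda\ge H$,

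$$F(x,s)\le\frac{\Lambda t}{\eta(x)}\,s(t-s)\qquad\text{whenever }\eta(x)>0. \tag{3.9}$$

Suppose not. A violation requires $\Lambda t/\eta(x)<H$. Hence the left side minus the right side attains a positive maximum at some $(x_0,s_0)$ with $0<s_0<t$. By (2.1) and (3.3) we may assume that $x_0\in\mathcal C$. With $q=\Lambda t/\eta(x_0)$, we have

$$\Lambda t\le q<H,\qquad t/\eta(x_0)<H/\Lambda\le1. \tag{3.10}$$

Let $z_0=x_0+s_0e$, and form $R,\nu$ from $a=A(x_0)$ and $e$. Set $x=x_0+Rh$ and $s=s_0+\nu\cdot h$. Then $x+se=z_0+h$. So (3.2) applies to

$$\varphi(h)=u(x)+\frac stB(\zeta)+\frac{\Lambda t\,s(t-s)}{\eta(x)} .$$

By Lemma 3.2, $|D\eta(x_0)|+|D^2\eta(x_0)|\le C$. In the Hessian of the last term of $\varphi$, every term containing a derivative of $\eta$ is therefore $O(qt/\eta(x_0))$. By (3.10),

$$D^2\varphi(0)=R^{\mathsf T}D^2u(x_0)R-2q\,\nu\nu^{\mathsf T}+O(q/\Lambda).$$

In particular $|D^2\varphi(0)|\le C$, independently of $\Lambda$. Both $A$ and $g$ are Lipschitz in $U$ with structural constants. Thus (3.2) and (3.5) give

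$$g(x_0)-Ct\le\operatorname{tr}[aD^2\varphi(0)]\le g(x_0)-(8\lambda-C/\Lambda)\,q .$$

Since $q\ge\Lambda t$, this is impossible for large $\Lambda$. This proves (3.9).

Take $x=x_*$ in (3.9), multiply by $t/s$, and let $s\downarrow0$. We get $-Du(x_*)\cdot\zeta\le B(\zeta)+(\Lambda/\varepsilon)t^3$. ∎

For constant coefficients the estimate can be made explicit.

**Lemma 3.4.** *Consider a regular problem with constant $\mu,\sigma$. Let $\zeta=-te$ with $t>0$ and $|e|=1$. Put $\kappa=(e\cdot A^{-1}e)^{-1}$, $\beta=\sqrt{r/(4\kappa)}$, and $\ell=C_f/r$. Then for every $x$,*

$$-Du(x)\cdot\zeta\le\ell t+\big(B(\zeta)-\ell t\big)\frac{\beta t}{\sinh\beta t}\le B(\zeta)+\frac{C_f}{24\kappa}\,t^3. \tag{3.11}$$

*Proof.* Assume $B(\zeta)<\infty$ and let

$$\psi(s)=\ell s+\big(B(\zeta)-\ell t\big)\frac{\sinh\beta s}{\sinh\beta t}.$$

Then $\psi(0)=0$, $\psi(t)=B(\zeta)$, and $4\kappa\psi''+C_fs=r\psi$. For $\theta>0$ put $w=u+\theta(u+\rho)$. In $\mathcal C$ we have $\mathcal Lw\ge f-C'\theta$, with $C'$ independent of $x$ and $\theta$.

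Suppose that $u(x+se)-w(x)-\psi(s)$ has a positive supremum $m$ on $\mathbb R^n\times[0,t]$. Since $u$ is Lipschitz and $\rho\to\infty$, it is attained at some $(x_0,s_0)$ with $0<s_0<t$. As before we may take $x_0\in\mathcal C$. At $z_0=x_0+s_0e$ we have $Du(z_0)=Dw(x_0)$.

Apply (3.2) to $\varphi(h)=w(x_0+Rh)+\psi(s_0+\nu\cdot h)$. The drift terms cancel, leaving

$$r\big(u(z_0)-w(x_0)\big)\le f(z_0)-f(x_0)+4\kappa\psi''(s_0)+C'\theta\le r\psi(s_0)+C'\theta .$$

So $m\le C'\theta/r$. Letting $\theta\downarrow0$ gives $u(x+se)-u(x)\le\psi(s)$. Differentiating at $s=0$ gives the first inequality in (3.11). The second follows from $1-y^2/6\le y/\sinh y\le1$. ∎

*Proof of Theorem 3.1.* By Lemma 3.2, the functions $u_j$ are bounded in $W^{2,\infty}_{\rm loc}$. They therefore converge to $u$ in $C^1_{\rm loc}$, and their Hessians converge weakly-$*$ on bounded sets. The inequality $\mathcal Lu\le f$ and the estimates (3.1) and (3.11) pass to the limit. Under (U), uniformity follows from the definition of structural constants in the first case, and from (3.11) in the second. ∎

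**Remark 1.** The comparison (2.1) with the landing point is the idea behind [9, Theorem 4.2]. Moving two points in mirror image is the reflection coupling of [15], in the analytic form of Ishii and Lions [13]. Lemma 3.4 is in the spirit of the modulus of continuity estimates of [1]. Second derivative bounds are well known for fixed costs [3, 14] and for gradient constraints [7]; see [4] for higher regularity under convexity. Such bounds give (3.1) only with $|\zeta|^2$ in place of $|\zeta|^3$, which does not settle even the case $B=\log(1+|\xi|)$.

## 4. Structure of optimal controls.

### 4.1. The criterion.

**Theorem 4.1** (characterization of impulse control). *Let $B$ be a cost.*

1. *Suppose* (C) *holds. Then for all data satisfying* (A1)–(A3) *and every initial state, an optimal control exists. Every optimal control is an impulse control whose jumps belong to $\Xi(X(t-))$. For each bounded set $D$ there is $\delta>0$ such that $|\xi|\ge\delta$ whenever $x\in D$ and $\xi\in\Xi(x)$. Under* (U) *one may take $D=\mathbb R^n$.*

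2. *Suppose* (C) *fails. Let $\mu,\sigma$ be bounded, and let* (A1) *and* (A3) *hold. Then there are a bounded Lipschitz $f\ge0$ and a half-space of initial states from which an optimal control exists, every optimal control is continuous, and no impulse control is optimal.*

The first part uses the following lemma.

**Lemma 4.2.** *If $-Du(x)\in\operatorname{Int}P$ for all $x$, then the conclusions of Theorem 4.1(1) hold for bounded $D$. If the closure of the range of $-Du$ lies in $\operatorname{Int}P$, one may take $D=\mathbb R^n$.*

*Proof. Step 1: small jumps are not optimal.* Let $Q$ be the closure of the set of values of $-Du$ within distance 1 of $D$. It is a compact subset of $\operatorname{Int}P$. So for some $\gamma>0$ we have $p\cdot e+3\gamma\le c(e)$ for all $p\in Q$ and $|e|=1$.

There is $\delta\in(0,1)$ such that $B(\xi)\ge p\cdot\xi+2\gamma|\xi|$ for $p\in Q$ and $|\xi|<\delta$. Otherwise compactness and Lemma 2.1 would give $c(e)\le p\cdot e+2\gamma$ for some such $p$ and $e$. Integrating along a segment, we obtain

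$$u(x)-u(x+\xi)\le B(\xi)-2\gamma|\xi|\qquad(x\in D,\ |\xi|<\delta). \tag{4.1}$$

This is the lower bound on $\Xi$. By lower semicontinuity of $B$, the graph $G$ of $\Xi$ is closed. Hence $\mathcal A$ is closed, by Lemma 2.4.

*Step 2: existence.* Let $D\subset\mathcal C$ be a closed ball. We claim that $D$ lies in the continuation region of $u_j$ for large $j$. If not, then along a subsequence there are $x_j\in D$ and $\xi_j\neq0$ with

$$u_j(x_j)=u_j(x_j+\xi_j)+B(\xi_j)+1/j .$$

The $\xi_j$ are bounded, because $B(\xi_j)\le u_j(x_j)$. Since $u_j\to u$ in $C^1_{\rm loc}$, inequality (4.1) holds for $u_j$ with $\gamma$ in place of $2\gamma$ when $j$ is large. Hence $|\xi_j|\ge\delta$. A limit point $(x,\xi)$ then satisfies $\xi\in\Xi(x)$, contrary to $x\in\mathcal C$.

By the claim and the interior Schauder estimates, $u$ is a $C^2$ solution of $\mathcal Lu=f$ in $\mathcal C$. Lemma 2.4 with $w=u$ now gives an optimal impulse control.

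*Step 3: all optimal controls.* Let $Z$ be optimal, and apply Lemma 2.3 with $v=u$ and $\chi=0$. The nonnegative terms must vanish. Since $c(e)+Du\cdot e>0$ for every unit vector $e$, we get $Z^c=0$. Also every jump lies in $\Xi(X(t-))$.

On a bounded time interval $X$ is bounded, so by Step 1 the jump sizes are bounded below. As $Z$ has locally finite variation, there are only finitely many jumps in that interval. ∎

*Proof of Theorem 4.1.* (1) Suppose $p\cdot\zeta\le B(\zeta)+M|\zeta|^3$ for all $\zeta$. Letting $\zeta\to0$ along rays shows that $p\in P$, and (C) excludes $p\in\partial P$. By Theorem 3.1 this applies to every $p=-Du(x)$. Under (U) it applies also to limits of such vectors. Lemma 4.2 gives the result.

(2) Since (C) fails, there are $p\in\partial P$ and $M>0$ with

$$B(\xi)\ge p\cdot\xi-M|\xi|^3\qquad\forall\xi. \tag{4.2}$$

Indeed this holds near 0, and enlarging $M$ covers all other $\xi$. Let $\xi_0$ be an outer normal to $P$ at $p$. By Lemma 2.1, $p\cdot\xi_0=c(\xi_0)>0$. Define

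$$v(x)=C_0-\alpha\,\phi(p\cdot x/\alpha),\qquad\phi(s)=s/\sqrt{1+s^2}.$$

*Claim.* For small $\alpha\in(0,b_0/2)$,

$$v(x)-v(x+\xi)<B(\xi)\qquad\text{for all }x\text{ and all }\xi\ne0. \tag{4.3}$$

Put $t=p\cdot\xi$. The case $t\le0$ is clear. For $t>0$, since $\phi'$ is even and decreasing in $|s|$, the left side of (4.3) is at most

$$\omega(t):=2\alpha\,\phi(t/2\alpha)=t\,(1+t^2/4\alpha^2)^{-1/2}<\min\{t,2\alpha\}.$$

So we need only consider $B(\xi)<\min\{t,2\alpha\}$. Lemma 2.1 then gives $|\xi|\le\min\{t,2\alpha\}/b_0$. Thus $t/2\alpha\le|p|/b_0$, and so $\omega(t)\le t-c_1t^3/\alpha^2$ with $c_1>0$ independent of $\alpha$. On the other hand, (4.2) gives $B(\xi)\ge t-Mb_0^{-3}t^3$. The claim follows once $c_1/\alpha^2>Mb_0^{-3}$.

Now set

$$\chi(x)=\min\{(p\cdot x)^-,1\},\qquad f=\mathcal Lv+\chi .$$

Then $f$ is bounded and Lipschitz, and $f\ge0$ for large $C_0$. Lemma 2.3 gives $u\ge v$.

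Let $p\cdot x\ge0$. Reflect the diffusion at the hyperplane $\{p\cdot x=0\}$ in the constant direction $\xi_0$. The Skorokhod map of a half-space is Lipschitz, so this defines a control. On the hyperplane we have $c(\xi_0)+Dv\cdot\xi_0=0$, and in the half-space $\chi=0$. By Itô's formula this control costs exactly $v(x)$, so it is optimal.

By Lemma 2.3 and (4.3), every optimal control from $x$ has no jumps and spends no time in $\{p\cdot x<0\}$. The only impulse control without jumps is $Z=0$. By ellipticity, the uncontrolled diffusion enters that open set with positive probability. Hence no impulse control is optimal. ∎

Under (C) and (U), the problem is therefore exactly equivalent to one with a minimum fee.

**Corollary 4.3.** *Assume* (C) *and* (U). *For some $K>0$, the costs $B$ and $\max\{B,K\mathbf 1_{\{\xi\ne0\}}\}$ have the same value function and the same optimal controls.*

*Proof.* Take $K=b_0\min\{\delta,1\}$. The second cost dominates $B$ and agrees with it on all jumps of length at least $\delta$. ∎

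**Remark 2.** Ellipticity cannot be dropped. Take $n=1$, $\sigma=0$, $\mu=-1$, $f=(3+r)|x|$, and $B=\log(1+|\xi|)$, which satisfies (C). The function $v(x)=1/r-x/(1+|x|)$ has $\mathcal Lv\le f-|x|$ and

$$|v(x)-v(x+\xi)|\le\frac{2|\xi|}{2+|\xi|}\le B(\xi).$$

From $x=0$, the control $Z(t)=t$ costs $1/r=v(0)$. By Lemma 2.3 with $\chi=|x|$, it is the only optimal control.

### 4.2. Vanishing fixed cost.

The next result does not need (C). For proportional $B$, it measures the distance between impulse control and singular control.

**Theorem 4.4** (cube-root law and sharp rate). *Assume* (U), *and let $B$ be any cost. There are $c_0,C>0$ such that, for $0<K\le1$, every optimal jump for the cost $B^K$ has length at least $c_0K^{1/3}$, and*

$$0\le u^K(x)-u(x)\le C(1+|x|)\,K^{2/3}. \tag{4.4}$$

*The exponent $2/3$ cannot be increased.*

*Proof.* By Theorem 3.1, (3.1) holds for all $u^K$ and at all points with one $M\ge1$. Let $\xi$ be an optimal jump at $x$. Applying (3.1) with $\zeta=2\xi$ gives

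$$2B(\xi)+2K=-\int_0^1Du^K(x+s\xi)\cdot2\xi\,ds\le2B(\xi)+K+8M|\xi|^3 .$$

Thus $|\xi|\ge\delta_K:=(K/8M)^{1/3}$.

For $B^K$, condition (C) is vacuous, so an optimal impulse control exists. Each of its jumps costs at least $b_0\delta_K$. Hence $\mathbb E\sum_ie^{-r\tau_i}\le u^K(x)/(b_0\delta_K)$. Using the same control for $B^{2K}$ gives

$$u^{2K}(x)-u^K(x)\le\frac{Ku^K(x)}{b_0\delta_K}\le C(1+|x|)K^{2/3}.$$

Sum this over $K/2,K/4,\dots$ and use Lemma 2.2(3) to obtain (4.4).

For sharpness, take the example in the proof of Theorem 4.1(2) with $n=1$, $\mu=0$, $\sigma=1$, $B=|\xi|$, and $p=1$. Let $\psi$ be smooth and bounded, with bounded derivatives, and equal to $e^{-\sqrt{2r}x}$ for $x\ge-1$. Put $v_\theta=v+\theta\psi$.

We have $\mathcal L\psi=0$ for $x\ge-1$ and $\chi=1$ for $x\le-1$. So $\mathcal Lv_\theta\le f$ for small $\theta>0$. Also $|v_\theta'|\le1+C\theta-c_2\min\{x^2,1\}$ for some $c_2>0$. Hence

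$$v_\theta(x)-v_\theta(x+\xi)\le|\xi|+C_1\theta^{3/2}.$$

For $K=C_1\theta^{3/2}$, Lemma 2.3 gives $u^K(0)\ge v_\theta(0)=u(0)+(K/C_1)^{2/3}$. ∎

**Remark 3.** Cube-root laws for explicit one-dimensional models go back to Miller and Orr [18]. In one dimension, the exponent 3 in (C) can also be guessed by expanding the average cost formula of [12]. Vanishing intervention costs were studied in [17], and the infinite sensitivity of the value to a small fixed cost was pointed out in [19]. Theorem 4.4 holds in every dimension and uses neither convexity nor information about the free boundary.

## 5. Exact threshold for Brownian motion.

When (C) fails, impulse controls are still optimal in the following special case if the running cost is not too steep, and the threshold can be computed. Let $\mu=0$ and $\sigma=\sigma_0I$ with $\sigma_0>0$. Let $B(\xi)=b(|\xi|)$, where $b$ is continuous, increasing, concave, and unbounded, with $b(0)=0$ and $k=b'(0+)<\infty$. Then $P$ is the closed ball of radius $k$. Put

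$$\beta=\sqrt{\frac r{2\sigma_0^2}},\qquad C^*=rk+r\,\sup_{t>0}\frac{kt-b(t)}{\beta^{-1}\sinh\beta t-t}.$$

Note that $C^*=\infty$ exactly when (C) holds.

**Theorem 5.1.** *In this setting, the following hold in every dimension.*

1. *If $C_f<C^*$, then an optimal control exists from every state, and all optimal controls are impulse controls with jump sizes uniformly bounded below.*
2. *For each $C>C^*$, there is a bounded $C$-Lipschitz $f\ge0$ for which no impulse control is optimal from any state with $x_1\ge0$.*

*Proof.* (1) Let $\ell=C_f/r$. For some $t>0$ we have

$$(\ell-k)(\beta^{-1}\sinh\beta t-t)<kt-b(t).$$

Apply (3.11), which holds for all costs by the proof of Theorem 3.1, to every $\zeta$ of length $t$. This gives

$$\sup|Du|\le\ell+\big(b(t)-\ell t\big)\frac\beta{\sinh\beta t}<k .$$

Lemma 4.2 applies.

(2) Choose $\ell$ with $C^*<r\ell<C$. Then $\ell>k$, and

$$\psi(t):=\ell t-(\ell-k)\beta^{-1}\sinh\beta t<b(t)\qquad\forall t>0 .$$

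The function $\psi$ is odd, is concave on $[0,\infty)$, and has $\psi'(0)=k$. Let $t_1>0$ be its maximum point on $[0,\infty)$. Put $\phi(s)=\frac12\psi(2s)$ for $|s|\le t_1/2$. On this interval,

$$-\tfrac12\sigma_0^2\phi''+r\phi=r\ell s .$$

Since $\phi'(\pm t_1/2)=0$, even reflection at the endpoints extends $\phi$ to a periodic $C^2$ function.

Let $v(x)=C_0-\phi(x_1)$. Then $\mathcal Lv$ is bounded and $r\ell$-Lipschitz. For $\xi\ne0$,

$$|v(x)-v(x+\xi)|\le\psi(\min\{|\xi|,t_1\})<b(|\xi|).$$

Also $-Dv=ke_1\in\partial P$ on $\{x_1=0\}$. Take $\chi=(C-r\ell)\min\{x_1^-,1\}$ and $f=\mathcal Lv+\chi$, with $C_0$ large. The last two paragraphs of the proof of Theorem 4.1(2) now apply, with $p=ke_1$ and $\xi_0=e_1$. ∎

For example, let $b=\operatorname{arcsinh}$. Then $t-b(t)\le t^3/6$ and $\beta^{-1}\sinh\beta t-t\ge\beta^2t^3/6$, and both bounds are asymptotically exact as $t\downarrow0$. Hence $C^*=r+2\sigma_0^2$.

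## Appendix A. Proofs of Lemmas 2.1–2.4.

*Proof of Lemma 2.1.* If $B(\xi)=0$, then $B(m\xi)=0$ for all integers $m\ge1$, so $\xi=0$ by coercivity. By lower semicontinuity and coercivity, $B\ge2b_0$ on $\{|\xi|\ge1\}$ for some $b_0>0$. For $0<|\xi|<1$, take $m=\lceil1/|\xi|\rceil\le2/|\xi|$. Then $B(\xi)\ge B(m\xi)/m\ge b_0|\xi|$.

Next fix $s>0$ and let $m_k=\lfloor s/t_k\rfloor$. Then

$$\liminf_k\frac{B(t_ke_k)}{t_k}\ge\liminf_k\frac{B(m_kt_ke_k)}{m_kt_k}\ge\frac{B(se)}s .$$

Taking the supremum over $s$ gives the second assertion. In particular $c(e)=\lim_{t\downarrow0}B(te)/t$, so $c$ is sublinear. It is lower semicontinuous as a supremum of such functions. Hence it is the support function of $P$. ∎

*Proof of Lemma 2.2.* Consider two systems whose data differ uniformly by at most $h$, and whose controls satisfy $|Z-Z'|\le h$. The process $V=X-X'-(Z-Z')$ is continuous. Itô's formula, (A3), and Gronwall's inequality give

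$$\mathbb E|V(t)|^2\le C(|x-x'|^2+h^2)e^{rt}.$$

So the expected discounted running costs differ by at most $L(|x-x'|+h)$. A similar estimate shows that $J_x[0]<\infty$. This proves (2) and the Lipschitz bound. The inequality in (1) follows by adding a jump at time 0.

For (3), let $Z$ be a control and let $0<h\le1$. Let $Z'$ start from 0, stay constant until $|Z-Z'|\ge h$, then jump to the current value of $Z$, and so on. This is an impulse control with $|Z-Z'|\le h$, and its jumps have length at least $h$.

We have $B(Z(t)-Z(s))\le\Gamma(t)-\Gamma(s)$. This follows from $B\le c$, Jensen's inequality, subadditivity, and lower semicontinuity. So the discounted transaction cost of $Z'$ is at most that of $Z$. Moreover $B^K\le(1+K/(b_0h))B$ on the jumps of $Z'$. Consequently

$$J_x[Z']\le J_x[Z]+Lh,\qquad u^K\le\Big(1+\frac K{b_0h}\Big)u+Lh .$$

Both assertions follow. ∎

*Proof of Lemma 2.3.* Assume $J_x[Z]<\infty$, and let $\theta_k=k\wedge\inf\{t:|X(t)|\ge k\}$. The mollifications $v_\epsilon$ satisfy $v_\epsilon(x)\le v_\epsilon(x+\xi)+B(\xi)$, and hence $-Dv_\epsilon\in P$. Since $D^2v$ is locally bounded, $\mathcal Lv_\epsilon\le f-\chi+o(1)$ locally uniformly.

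Apply Itô's formula to $e^{-rt}v_\epsilon(X(t))$ on $[0,\theta_k]$, and let $\epsilon\to0$ using Fatou's lemma. This gives the asserted inequality with the right side stopped at $\theta_k$, and with $J_x[Z]$ replaced by

$$\mathbb E\big(\text{discounted cost incurred on }[0,\theta_k]\big)+\mathbb E\,e^{-r\theta_k}v(X(\theta_k)).$$

If $v$ is bounded, this tends to $J_x[Z]$. If $v=u$, it is at most $J_x[Z]$. Indeed, conditionally on the past up to $\theta_k$, the later increments of $Z$ form a control for the shifted Brownian motion. Now let $k\to\infty$. ∎

*Proof of Lemma 2.4.* On $G$ we have $B(\xi)\le w(x)$. Hence the part of $G$ above a compact set is compact, and $|\xi|$ is bounded away from zero on it. So $G_0$ is closed and $G$ has a Borel selection $\hat\xi$.

Let the state diffuse until it reaches $G_0$, apply $\hat\xi$, and repeat. Call the resulting impulses $(\tau_i,\xi_i)$. By Itô's formula, localization, and Fatou's lemma, the expected cost up to and including any given impulse is at most $w(x)$.

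On the event $\{\sup_i\tau_i<\infty\}$, Lemma 2.1 therefore gives $\sum_i|\xi_i|<\infty$ almost surely. Thus $Z=\sum_i\xi_i\mathbf 1_{[\tau_i,\infty)}$ is a control, and its state process is bounded on bounded time intervals. On that event, all impulses then start from a bounded set. Their sizes are bounded below, which contradicts summability.

So $\tau_i\to\infty$ almost surely. Merging simultaneous impulses does not increase the cost, and hence $J_x[Z]\le w(x)$. ∎

## Appendix B. Proof of Proposition 2.5.

Write the cost as $B^K$. Fix $j>\max\{L,1\}$, and let $w$ be the value function for $(B_j)^K$. The function $B_j+K$ is continuous and coercive, has infimum $K$, and is subadditive with gap $K$. So it satisfies the cost assumption of [9], and $w$ is the value function defined there. Put

$$\mathcal Mw(x)=\inf_\xi\{w(x+\xi)+B_j(\xi)+K\}.$$

We use the following results from [9, Propositions 1 and 2, Theorem 3.2, Lemma 4.1, Theorem 4.2]; see also [6].

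- The function $w$ lies in $W^{2,q}_{\rm loc}$ for all $q<\infty$, and is a viscosity solution of $\max\{\mathcal Lw-f,\,w-\mathcal Mw\}=0$.
- It is a classical solution of $\mathcal Lw=f$ in the open set $\{w<\mathcal Mw\}$.
- Where $w=\mathcal Mw$, the infimum is attained, and every minimizer $\xi$ satisfies $w(x+\xi)\le\mathcal Mw(x+\xi)-K$.

*Step 1: $w=u$.* Let $\xi$ be an optimal jump for $w$ at $x$, and write $B_j(\xi)=B(\zeta)+j|\xi-\zeta|$. If $\zeta\ne\xi$, then

$$w(x)\le w(x+\zeta)+B(\zeta)+K<w(x+\xi)+B_j(\xi)+K=w(x),$$

which is impossible. So $B_j(\xi)=B(\xi)$. Also $|\xi|\ge K/L$, so the graph of the optimal jumps is closed. Lemma 2.4 gives $u\le w$, and $B_j\le B$ gives the reverse inequality. The two problems thus have the same value function and the same optimal jumps.

Elliptic regularity makes $u$ smooth in $\mathcal C$. The inequality in (2.1) follows from $u(x+h)\le u(y+h)+B^K(\xi)$, which is an equality at $h=0$. Since $u\in C^1$, the gradients agree.

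*Step 2: $u\in C^{1,1}_{\rm loc}$.* We work in a bounded set, and constants may depend on the problem. The landing points lie in a compact subset of $\mathcal C$. So (2.1) gives, for $\bar x\in\mathcal A$,

$$v(z):=u(\bar x)+Du(\bar x)\cdot(z-\bar x)+C|z-\bar x|^2-u(z)\ge0 .$$

Thus $D^2u\le2CI$ a.e. on $\mathcal A$. Together with $\mathcal Lu\le f$, this bounds $|D^2u|$ a.e. on $\mathcal A$. In particular $\operatorname{tr}[AD^2u]$ is locally bounded.

Now let $x\in\mathcal C$ be at distance $\varrho\le1$ from $\mathcal A$, and let $\bar x\in\mathcal A$ be a nearest point. Since $v\ge0$ and $v(\bar x)=0$, the Harnack inequality [8, Theorems 9.20 and 9.22] gives $v\le C\varrho^2$ within distance $2\varrho$ of $\bar x$. Within distance $\varrho$ of $x$, the equation and $u\in C^{1,1/2}_{\rm loc}$ bound $\operatorname{tr}[AD^2v]$ in $C^{0,1/2}$. The scaled Schauder estimate then gives $|D^2u(x)|\le C$. Points farther from $\mathcal A$ are covered by interior regularity. ∎
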